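# Timely Decisions from Costly Samples: A Short Proof of the Rendezvous Theorem and a Corrected Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the model of Alaa and van der Schaar, in which a decision-maker buys samples of a continuous-time process in order to predict an adverse event before it occurs. Their rendezvous theorem says that an optimal policy fixes each sampling date as soon as the previous sample is read. We prove it at full strength in a few lines, without beliefs, dynamic programming or the Markov property. Their second main theorem describes the optimal policy in detail, and we show by example that four of its assertions are false. We derive a corrected version from one identity for the risk, assuming that the process is right-continuous and Markov jointly with its survival. As in the original work, the existence of an optimal policy is assumed where it is needed.

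## 1 Introduction

A clinician who suspects that a patient will deteriorate must choose when to order the next test, and when to stop testing and act. Tests are costly, and the deterioration may come first. Alaa and van der Schaar [1] modeled this task in continuous time and stated two results on the optimal policy. Their Theorem 2 says that it has a *rendezvous* structure. Their Theorem 3 describes its state, continuation set, sampling dates and final decision.

In this paper, we give short proofs of the first result and of a corrected form of the second. The rendezvous structure has almost nothing to do with optimization. Between two samples, the only possible news is the adverse event, and that news ends the task. Hence *every* policy keeps appointments until the event occurs (Theorem 1). This observation replaces the time discretization, the Bellman principle and the passage to the limit used in [1].

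Theorem 3 of [1] cannot be proved as printed. The table shows what we establish for each of its clauses, in the Markov model of Section 2.

| Clause of [1, Theorem 3] | Outcome (Theorem 2 and Proposition 1) |
|---|---|
| Time, belief and last reading are sufficient | Proved at sampling dates, for a suitable optimal policy. Between them, the age of the reading must be added. |
| Stopping occurs on leaving the continuation set | Proved for the same policy, with the same addition. |
| The continuation set shrinks with time | False. In time-homogeneous models it can only grow. |
| It shrinks as the reading increases | False. |
| A one-step formula gives the next date | False. It is replaced by (4). |
| The decision threshold is $C_1/(C_0+C_1)$ | False. It is $C_0/(C_0+C_1)$. |

Beyond basic measure theory, the proof of Theorem 2 uses only a general measurable selection theorem. We prove the Bellman equation rather than cite it.

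**Related Works** The closest analyses are those of Bayraktar and Kravitz [2], Dyrssen and Ekström [3], and Bayraktar, Ekström and Guo [4], who sample a Wiener process at chosen dates. In [2, 4] the rendezvous form of the sampling dates is part of the definition of a strategy, and [2, Proposition 2.1] proves the analogous property for the stopping time. Those two papers obtain optimal policies by iterating an operator, whereas our argument needs neither value iteration nor continuity of the value function. The role of the time since the last observation is noted in [2] for a related model. Jarrett and van der Schaar [5] treat a discrete-time relative of [1] by a contraction argument. The monotonicity claims of [1] are argued by reference to Frazier and Yu [6], whose deadline is independent of the hypothesis.

Our tools are classical. The proof of Theorem 1 is the reduction of stopping times from the theory of progressively enlarged filtrations; see [7, Section 9], and [8] for jump processes. The step from minimizing actions to an optimal policy is the usual one for nonnegative costs [9].

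## 2 The Decision Problem

**Time Series Model** A hidden variable $\Theta\in\{0,1\}$ equals $1$ with probability $p$. The adverse event occurs at a time $\tau\in(0,\infty]$, which is finite exactly when $\Theta=1$. The time series $X$ is real-valued.

Theorem 1 needs no further assumption on their law. Elsewhere we use the Markov model of [1], made precise as follows. Paths are right-continuous, and given $\Theta=\theta$, the process $X$ killed at $\tau$ is Markov. Its law from time $t$ onward, given $\tau>t$ and $X(t)=x$, is a Borel kernel $\mathbb P_\theta^{t,x}$. We do not assume stationarity, absolute continuity or monotonicity of the survival probability.

**Information** The decision-maker sees the samples that she buys, and she sees the event when it occurs. Let $H_k$ be the record of the dates and values of her first $k$ samples. Until she next acts, her information at time $t$ is
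$$\sigma(H_k)\vee\mathcal S_t,\qquad \mathcal S_t=\sigma\big(\mathbf 1_{\{\tau\le u\}}:u\le t\big).$$

**Policies and Risks** After $k$ samples, a *policy* takes its next action at a random time $\rho_k\le\infty$. The action $A_k\in\{0,1,\mathrm{obs}\}$ is to declare $0$, to declare $1$, or to sample. The policy must be adapted:
$$\{\rho_k\le t,\ A_k=a\}\in\sigma(H_k)\vee\mathcal S_t\qquad\text{for all }t,a. \tag{1}$$
The task ends with the declaration or with the event. If it ends before the $k$th sample, $H_k$ takes a dummy value and $\rho_k=\infty$.

Let $T$ be the time of the declaration $\hat\theta$, and let $N$ be the number of samples taken up to $T\wedge\tau$. For positive constants $C_0,C_1,C_d,C_r,C_s$, the loss of [1] is
$$\ell=\big(C_1\mathbf 1_{\{\hat\theta=0,\Theta=1\}}+C_0\mathbf 1_{\{\hat\theta=1,\Theta=0\}}+C_dT\big)\mathbf 1_{\{T\le\tau\}}+C_r\mathbf 1_{\{T>\tau\}}+C_sN .$$
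A policy is *optimal* if it minimizes the risk $\mathbb E[\ell]$.

If the event finds the decision-maker undecided, she pays a terminal cost $c(\tau)$. If she may not react at the instant $\tau$, then $c(\tau)=C_r$. If she may, her best response is to declare $1$ or to stay silent, and $c(\tau)=\min(C_r,C_d\tau)$. Our results cover both conventions. We set $c(\infty)=\infty$, the loss for waiting forever when $\Theta=0$.

## 3 Structure of Optimal Policies

### 3.1 The Belief Process

Let $\mu_t$ be the posterior probability that $\Theta=1$. The *state* at a sampling date is $s=(t,\mu,x)$, consisting of the date, the belief and the reading. Under $\mathbb P^s$, let $\Theta$ be Bernoulli($\mu$) and let the path have law $\mathbb P^{t,x}_\Theta$. The initial state is $s_0=(0,p,\partial)$, where $\partial$ means that there is no reading yet, and $\mathbb P^{s_0}=\mathbb P$.

**Lemma 1 (Restart).** *Fix $s$ and $\delta<\infty$. Under $\mathbb P^s$, given $\tau>t+\delta$ and $X(t+\delta)$, the pair formed by $\Theta$ and the subsequent path has law $\mathbb P^{s'}$, where*
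$$s'=\big(t+\delta,\ \mu',\ X(t+\delta)\big),\qquad \mu'=\mathbb P^s\big(\Theta=1\mid \tau>t+\delta,\ X(t+\delta)\big).$$

**Proof:** The conditional law of $\Theta$ is Bernoulli($\mu'$) by definition. Given also $\Theta$, the law of the path is supplied by the Markov property at the fixed time $t+\delta$. $\square$

Computing $\mu'$ as a limit of ratios over dyadic intervals makes it jointly Borel in $s$, $\delta$ and the reading. In the language of [1], the *surprise* is $I(\delta)=\mu'-\mu$ and the *suspense* is $S(\delta)=\mathbb P_1^{t,x}(\tau>t+\delta)$. If time $r$ passes with no sample and no event, Bayes' rule gives the belief
$$\mu_{t+r}=\frac{\mu S(r)}{1-\mu+\mu S(r)}. \tag{2}$$
We call $r$ the *age* of the reading.

### 3.2 The Optimal Policy

> **Rendezvous plans.** An *order* $(\delta,a)\in[0,\infty]\times\{0,1,\mathrm{obs}\}$ means: wait for time $\delta$, then take action $a$ unless the event has occurred. A *plan* is a sequence of Borel maps, the $k$th of which turns the first $k$ readings into the next order ($k\ge0$). A plan interrupted by the event pays $c(\tau)$.

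Under a plan, each sampling date is known at the previous one and is therefore predictable. The event can only cancel the appointment. This is the rendezvous property of [1].

**Theorem 1 (Rendezvous).** *Every policy coincides with a plan at all times before $\tau$. An optimal policy almost surely takes all its samples before $\tau$, and is therefore a rendezvous policy.*

**Proof:** Fix $k$ and $a$. Let $\rho^a=\rho_k$ if $A_k=a$, and $\rho^a=\infty$ otherwise. For rational $q\ge0$, all the indicators generating $\mathcal S_q$ vanish on $\{\tau>q\}$. By (1), there is thus a Borel set $B_q$ such that
$$\rho^a\le q\iff H_k\in B_q\qquad\text{on }\{\tau>q\}.$$
Define the Borel function $d^a(h)=\inf\{q:h\in B_q\}$. Taking infima over rational $q<\tau$ gives
$$\rho^a\wedge\tau=d^a(H_k)\wedge\tau .$$
So, before $\tau$, the policy acts at the earliest of the three dates $d^a(H_k)$ and takes the corresponding action. By induction, the dates in $H_k$ are functions of the earlier readings, so this defines a plan.

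Finally, a sample at $\tau$ costs $C_s>0$ and cannot reduce the terminal cost below $c(\tau)$. An optimal policy has finite risk, so it almost surely takes no such sample. $\square$

Theorem 1 contains Theorem 2 of [1], and it lets us optimize over plans. A plan $\gamma$ can be started at any state $s$. Let $R(\gamma,s)$ be its risk under $\mathbb P^s$, with $T$ measured from time $0$ and only new samples charged. Put $V(s)=\inf_\gamma R(\gamma,s)$, which is finite.

To paste plans together measurably, we use the following theorem ([10]; see [11, Propositions 7.47 and 7.50]).

> **Measurable selection.** Let $Z,Y$ be nonempty standard Borel spaces and let $f:Z\times Y\to[0,\infty]$ be Borel. Then $f^*(z)=\inf_y f(z,y)$ is universally measurable. For each $\varepsilon>0$ there is a universally measurable map $y(\cdot)$ such that $f(z,y(z))\le f^*(z)+\varepsilon$ for all $z$, and $f(z,y(z))=f^*(z)$ wherever the infimum is attained.

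**Lemma 2 (Choosing plans).** *The function $V$ is universally measurable. For each $\varepsilon>0$ there is a universally measurable choice of plans $\gamma^\varepsilon(s)$ that is $\varepsilon$-optimal at every $s$, and optimal at every $s$ that admits an optimal plan.*

**Proof:** Identify the set of orders with $[-\infty,\infty]$ by a Borel bijection. Consider the plans whose $k$th map is $\limsup_j f_{kj}$, where the $f_{kj}$ are polynomials with rational coefficients. They are indexed by $Y=\mathbb N^{\mathbb N\times\mathbb N}$, and $R$ is jointly Borel in the index and the state. For any finite measure on $\mathbb R^k$, every Borel function is an almost everywhere limit of such polynomials. By induction on $k$, every plan therefore agrees $\mathbb P^s$-almost surely with an indexed one. So the infimum over $Y$ is $V(s)$, and the selection theorem applies. $\square$

From a given starting state, universally measurable orders can be made Borel by successive changes on null sets. We do this without further mention.

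Define the risk of an order by
$$Q(s;\delta,a)=\mathbb E^s[c(\tau);\ \tau\le t+\delta]+\mathbb E^s[L_a;\ \tau>t+\delta],$$
where
$$L_0=C_d(t+\delta)+C_1\Theta,\qquad L_1=C_d(t+\delta)+C_0(1-\Theta),\qquad L_{\mathrm{obs}}=C_s+V(s').$$
Let $G(s;r)=\min_{a\in\{0,1\}}Q(s;r,a)$ be the risk of declaring at a finite age $r$. The *continuation set* consists of the beliefs at which declaring is strictly worse than going on:
$$\mu_{t+r}\in\mathcal C(t+r,x,r)\iff \inf_{\delta\ge r,\ a}Q(s;\delta,a)<G(s;r). \tag{3}$$
Losses from events up to time $t+r$ are common to both sides. When $S(r)>0$, the definition is unambiguous because (2) is a bijection in $\mu$. When $S(r)=0$, survival proves that $\Theta=0$, the inequality fails, and the set is empty. We write $\mathcal C(t,x)=\mathcal C(t,x,0)$.

**Theorem 2 (The optimal policy).** *In the Markov model of Section 2, the following hold.*

*(Rendezvous and decisions)*

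1. *We have $V(s)=\inf_{\delta,a}Q(s;\delta,a)$. A plan is optimal if and only if, almost surely, each order it issues minimizes $Q$ at the current state. In particular, when $c=C_r$, an optimal wait before a further sample minimizes*
$$\mu\big(1-S(\delta)\big)C_r+\big(1-\mu+\mu S(\delta)\big)\,\mathbb E^s\Big[C_s+V\big(t+\delta,\ \mu+I(\delta),\ X(t+\delta)\big)\,\Big|\,\tau>t+\delta\Big]. \tag{4}$$

2. *On $\{T<\tau\}$, an optimal plan declares $1$ if $\mu_T>\frac{C_0}{C_0+C_1}$, and declares $0$ if $\mu_T<\frac{C_0}{C_0+C_1}$.*

*(Continuation and stopping)*

3. *If an optimal policy exists, there is one whose order at each sampling date is a fixed function of the state $(t,\mu_t,X(t))$. Under this policy the states form a Markov chain, and the current state determines the conditional law of the remaining sampling dates, $T$ and $\hat\theta$. Between samples, that law is determined by the time, the belief, the last reading and its age. Unless the event intervenes, this policy declares at the first time its belief lies outside the continuation set.*

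4. *If the killed process is time-homogeneous, then $\mathcal C(t,x)\subseteq\mathcal C(t',x)$ for $t<t'$.*

**Proof:** Let $\gamma$ have first order $(\delta,a)$, and let $\gamma'$ be what remains of $\gamma$ once the first reading is known. Lemma 1 gives
$$R(\gamma,s)=Q(s;\delta,a)+\mathbf 1_{\{a=\mathrm{obs}\}}\,\mathbb E^s\big[R(\gamma',s')-V(s');\ \tau>t+\delta\big]. \tag{5}$$

*Part 1.* The last term of (5) is nonnegative, and the choice $\gamma'=\gamma^\varepsilon(s')$ makes it at most $\varepsilon$. Hence $V=\inf Q$. It also follows that

(∗) *$\gamma$ is optimal at $s$ exactly when its first order minimizes $Q(s;\cdot)$ and $\gamma'$ is almost surely optimal at $s'$ whenever the sample is taken.*

Iterating (∗) shows that all orders of an optimal plan are minimizers. Conversely, suppose that all orders of a plan are minimizers, and let $s_n$ be its state at the $n$th sample. Substituting the definition of $Q$ into itself $n$ times gives
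$$V(s)=\mathbb E^s[\text{loss paid under the first }n\text{ orders}]+\mathbb E^s[V(s_n);\ N\ge n].$$
Drop the last term and let $n\to\infty$. Monotone convergence shows that the risk of the plan is at most $V(s)$. Expression (4) is $Q(s;\delta,\mathrm{obs})$ written out.

*Part 2.* We have $Q(s;\delta,0)-Q(s;\delta,1)=C_1\mu S(\delta)-C_0(1-\mu)$. By (2), this has the sign of $C_1\mu_T-C_0(1-\mu_T)$, where $T=t+\delta$.

*Part 3.* Define an order $\phi(s)$ as follows. If $G(s;r)=V(s)$ for some finite $r$, take the least such $r$ and order the better declaration at that age, choosing $1$ in a tie. Otherwise take the first order of $\gamma^1(s)$.

The least $r$ exists because $G(s;\cdot)$ is right-continuous. To see that it is universally measurable, apply the selection theorem to the function of $((s,v),r)$ equal to $r$ when $G(s;r)\le v$ and to $\infty$ otherwise, and then put $v=V(s)$.

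Let $D=\{s:R(\gamma^1(s),s)=V(s)\}$ be the set of states that admit an optimal plan. For $s\in D$, statement (∗) shows that $\phi(s)$ minimizes $Q(s;\cdot)$, and that the next state, if there is one, lies almost surely in $D$. By hypothesis $s_0\in D$. So following $\phi$ is optimal by Part 1.

Lemma 1 now gives the Markov property and sufficiency at sampling dates. Between samples, the conditional law depends only on $(s,r)$, which (2) recovers from the four listed quantities.

Finally, let $\phi(s)=(\delta,a)$ with $s\in D$. For $r\le\delta$, the infimum in (3) equals $V(s)$. The belief is thus outside the continuation set exactly when $G(s;r)=V(s)$, and $\phi$ declares at the first such age.

*Part 4.* Start a fixed plan at $(t,\mu,x)$ and subtract $C_dt$ from its loss. By homogeneity, the law of the run in elapsed time does not depend on $t$. The only remaining dependence is through the cost $c(t+u)-C_dt$ of an event after elapsed time $u$, which is nonincreasing in $t$. Hence $V(t,\mu,x)-C_dt$ is nonincreasing in $t$, while $G(s;0)-C_dt=\min\{C_1\mu,C_0(1-\mu)\}$ is constant. $\square$

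Formula (4) keeps the trade-off identified in [1]. A longer wait raises the chance of paying $C_r$, and it changes the surprise that the next sample can bring. That surprise must, however, be valued through $V$. Part 4 reflects a feature of the loss: the accumulated delay cost is waived when the deadline is missed, so a late miss is relatively cheap.

### 3.3 Why the Corrections Are Needed

Theorem 3 of [1] prescribes the wait that minimizes
$$\big((C_1-C_0)\,\mathbb P^s(I(\delta)\ge\eta)+C_1\big)S(\delta)+C_r\big(1-S(\delta)\big),\qquad \eta=\tfrac{C_1}{C_0+C_1}-\mu. \tag{6}$$
We test this and the other clauses on one example.

Let $p=\frac12$, and let $X(0)$ be uniform on $\{0,2\}$ and independent of $\Theta$. From any starting point, $X$ moves toward $0$ at speed $\beta\in\{0,1\}$ and stays there on arrival. Under $\Theta=1$ the event has hazard rate $e^{X(t)}/2$. The costs are $C_0=4$, $C_1=2$ and $C_d=C_r=1$.

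The assumptions of [1] hold. The kernel is stationary, $\tau$ is finite under $\Theta=1$, and the probability of an early event is strictly increasing in the reading. Totally inaccessible deadlines are allowed by [1, footnote 2]. Each path becomes constant, and does so before $\tau$ with positive probability, which gives the required absolute continuity of the stopped path laws.

**Proposition 1 (Counterexamples).** *In this example:*

1. *For $\beta=0$, the belief $\frac12$ lies in $\mathcal C(4,0)$ and in $\mathcal C(0,2)$, but not in $\mathcal C(0,0)$. Both monotonicity claims of [1] therefore fail.*
2. *For $\beta=1$, at time $1$ with belief $\frac12$ and last reading $1$, continuing is strictly better if the reading has age $0$, and stopping is strictly better if it has age $1$.*
3. *For $\beta=0$ and small $C_s$, optimal policies exist. Each of them violates both the threshold $C_1/(C_0+C_1)$ and the rule (6).*

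**Proof:** One reading determines the future path, so further samples are wasted. Suppose that a reading has been taken and that the belief at time $t$ is $\frac12$. The belief can only fall before the event, so $0$ remains the better declaration. Declaring now costs $t+1$. Waiting for time $\delta$ first changes this cost by
$$F(\delta)=\tfrac12\Big((1+S)\delta-\mathbb E_1\big[t+2-c(\tau);\ \tau\le t+\delta\big]\Big)=\frac{1+S}{2}\Big(\delta-b\tanh\frac\Lambda2\Big).$$
Here $\mathbb E_1$ is conditional on $\Theta=1$ and on the information at $t$, $\Lambda$ is the hazard integrated over $[t,t+\delta]$, and $S=e^{-\Lambda}$. The coefficient $b=b(\delta)$ lies in $[t+1,t+2]$ because $0\le c\le1$. Since $\tanh z\le z$, and $\tanh z\sim z$ at $0$, we obtain two facts.

- If $X(t)=0$ and $t<2$, then $F(\delta)\ge(2-t)\delta/8$, so stopping is strictly better.
- If $(t+1)e^{X(t)}>4$, then $F(\delta)<0$ for small $\delta>0$, so continuing is strictly better.

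Part 1 follows. So does Part 2, because a reading $1$ of age $1$ means that the path is now at $0$.

For Part 3, let $F_0$ and $F_2$ denote $F$ at $t=0$ for the two readings. Both are continuous and tend to infinity. Moreover $F_0(\delta)\ge\delta/4$ and $m=\min F_2<0$. The belief never exceeds $\frac12$ before the event, so we need only consider plans that declare $0$ and sample at most once.

A plan without samples has risk at least $1+\frac12\min(F_0+F_2)$. This exceeds $1+m/2$, because $F_0$ and $F_2$ have no common minimizer. A plan that samples at time $u$ and declares at time $d_0\ge u$ or $d_2\ge u$, according to the reading, has risk
$$1+\tfrac12\big(F_0(d_0)+F_2(d_2)\big)+C_s\,\mathbb P(\tau>u)\ \ge\ 1+\frac m2+C_s+\Big(\frac18-2C_s\Big)u .$$
We used $\mathbb P(\tau\le u)\le2u$, which holds because $p=\frac12$ and the hazard is below $4$. Equality holds when $u=d_0=0$ and $d_2$ minimizes $F_2$.

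For small $C_s$, optimal policies therefore exist, and each samples exactly once, at time $0$. The belief is then $\frac12$.

On reading $0$, the policy declares $0$ at once. The threshold $C_1/(C_0+C_1)=\frac13$ would have it declare $1$.

On reading $2$, the policy continues. There $\eta=-\frac16$, and (6) equals
$$2\,\mathbb P^s\big(I(\delta)<-\tfrac16\big)S(\delta)+1-S(\delta).$$
This is zero at $\delta=0$ and positive elsewhere. So (6) orders an immediate second sample, which no optimal policy takes. $\square$

The failure of monotonicity does not depend on a small deadline penalty. For $\beta=0$ and $c=C_r$ of any size, we have $b=t+2-C_r$, so $\frac12\in\mathcal C(t,x)$ exactly when $(t+2-C_r)e^x>4$. Exchanging $C_0$ and $C_1$ repairs the threshold, but not (6). When $C_0=C_1<C_r$, that expression equals $C_r-(C_r-C_1)S(\delta)$, which is minimized at $\delta=0$ whatever the surprise.

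## 4 Conclusions

The rendezvous theorem of [1] follows from adaptedness and a positive sampling cost. In the right-continuous Markov model, identity (5) characterizes the optimal plans. When an optimal policy exists, it also yields one that is Markov at the sampling dates and stops on first leaving the continuation set. The two monotonicity claims, the sampling formula and the threshold printed in [1] are false in general. We have not addressed conditions for the existence of an optimal policy.

## References

[1] Alaa, A. M., & van der Schaar, M. (2016) Balancing suspense and surprise: Timely decision making with endogenous information acquisition, *Advances in Neural Information Processing Systems*. arXiv:1610.07505.

[2] Bayraktar, E., & Kravitz, R. (2015) Quickest detection with discretely controlled observations, *Sequential Analysis*, 34, pp. 77–133.

[3] Dyrssen, H., & Ekström, E. (2018) Sequential testing of a Wiener process with costly observations, *Sequential Analysis*, 37, pp. 47–58.

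[4] Bayraktar, E., Ekström, E., & Guo, J. (2020) Disorder detection with costly observations. arXiv:2002.00930.

[5] Jarrett, D., & van der Schaar, M. (2020) Inverse active sensing: Modeling and understanding timely decision-making, *International Conference on Machine Learning*. arXiv:2006.14141.

[6] Frazier, P., & Yu, A. J. (2007) Sequential hypothesis testing under stochastic deadlines, *Advances in Neural Information Processing Systems*, pp. 465–472.

[7] Nikeghbali, A. (2006) An essay on the general theory of stochastic processes, *Probability Surveys*, 3. arXiv:math/0506581.

[8] Davis, M. H. A. (1993) *Markov Models and Optimization*, Chapman & Hall.

[9] Strauch, R. E. (1966) Negative dynamic programming, *Annals of Mathematical Statistics*, 37, pp. 871–890.

[10] Brown, L. D., & Purves, R. (1973) Measurable selections of extrema, *Annals of Statistics*, 1(5), pp. 902–912.

[11] Bertsekas, D. P., & Shreve, S. E. (1978) *Stochastic Optimal Control: The Discrete Time Case*, Academic Press.
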